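# Dimension and Cost Lower Bounds for Mean-Pooled Multiresolution Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiresolution (MRA) self-attention chooses which blocks of the attention matrix to refine by comparing an averaged query with an averaged key. We ask how far learned embeddings can improve this rule. Our test is to find one matching query and key among otherwise distinct tokens, where each embedding may be any function of one token and its position. Consider blocks of size $b$, a vocabulary of size $b^2\le N\le e^b$, and error probability $\delta\le 1/4$. We show that position-independent embeddings need head dimension
$$\Theta\big(\min\{N,\ b^2\ln(1/\delta),\ b^3\ln N\}\big),$$
and that this dimension suffices. For position-dependent embeddings, the lower bound holds with $b^3$ as the last term. When the dimension is $o(b^2)$, the pooled score is asymptotically no better than chance. We also analyze the full MRA refinement algorithm on $n$ tokens in their given order, charging one dense inner product per scored block. For a large enough vocabulary, it needs $\Omega(n^2)$ operations to find a random match with constant probability, for every head dimension, set of resolutions and budget. The bounds use no complexity assumptions.

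## 1. Introduction

Self-attention (Vaswani et al., 2017) lets each token retrieve information from any other token, at the price of $n^2$ inner products. Many efficient Transformers cut the attention matrix into blocks and evaluate only a few blocks exactly. Such a method must decide cheaply which blocks matter.

**Pooling.** Zeng et al. (2022) base this decision on Multiresolution Analysis (MRA). They average the queries and the keys of a block, score the block by the inner product of the two averages, and recursively refine the highest scoring blocks. For a fixed head dimension $d$ and budget, the cost can be linear in $n$. Their error analysis assumes that neighboring tokens have similar embeddings.

Retrieval tasks need not have this locality, since one identifier may be the only relevant token in its block. Wang et al. (2026) report that selection by mean pooling performs poorly when random identifiers must be retrieved. One may hope that training repairs the problem. A model could use sparse codes, very unequal norms, different maps for queries and keys, or a different map at each position.

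**Contributions.** The **goal** of this paper is to bound what all such choices can achieve. For embeddings computed from a single token and its position, we prove three results.

1. We determine, up to constants, the dimension needed to detect a match in a $b\times b$ block with position-independent embeddings and vocabulary size $b^2\le N\le e^b$. It is quadratic in $b$ at constant error, and $\min\{N,b^3\ln N\}$ at zero error. Position dependence saves at most a factor $O(\ln N)$ (Theorem 3.1).
2. If $N\ge b^2$ and $d=o(b^2)$, inserting a random match almost never changes whether a block passes a threshold (Theorem 4.5).
3. Without reordering, and for a large enough vocabulary, no choice of resolutions finds a random match with constant probability at cost $o(n^2)$, where each score costs $d$ operations (Theorem 4.6).

The upper bounds come from standard constructions, and our contribution is the lower bounds. All proofs are in the appendix.

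## 2. Preliminaries: MRA Self-attention and Random Signs

We review the selection rule and four elementary facts. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 MRA Self-attention

Let $Q,K\in\mathbb R^{n\times d}$. MRA self-attention approximates $\exp(QK^T)$ on an aligned $s\times s$ block $I\times J$ by
$$\mu=\exp\Big\langle \frac1s\sum_{i\in I}Q_i,\ \frac1s\sum_{j\in J}K_j\Big\rangle .$$
Algorithm 1 of Zeng et al. (2022), which we call *MRA refinement*, takes resolutions $s_0>\dots>s_L=1$ and budgets $m_1,\dots,m_L$. The resolutions are powers of two that divide $n$. Level $0$ scores all blocks of size $s_0$. The $m_{\ell+1}$ best blocks scored at level $\ell$ are then cut into blocks of size $s_{\ell+1}$, which are scored at level $\ell+1$. We use no prespecified blocks, and we break ties by a fixed order.

Each score is an inner product in $\mathbb R^d$, so we define the *cost* as
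$$T=d\Big((n/s_0)^2+\sum_{\ell=1}^L m_\ell\,(s_{\ell-1}/s_\ell)^2\Big).\tag{1}$$

**Related Work on Efficient Attention.** Pooled scores also select blocks in MInference (Jiang et al., 2024) and, with only the keys pooled, in MoBA (Lu et al., 2025). Xiao et al. (2025) compute a signal-to-noise ratio for MoBA in a statistical model of the embeddings. Our bounds hold for every embedding.

Alman & Song (2023), Gupta et al. (2025) and Haverbeck et al. (2026) prove nearly quadratic lower bounds for general attention algorithms under the Strong Exponential Time Hypothesis. Our results are unconditional and concern one selection rule, on a task that sorting solves in $O(n\log n)$ time.

**Related Work on Sums of Vectors.** Valiant (2015) finds a correlated pair by summing vectors in groups and comparing the sums. Clarkson et al. (2023) give dimension upper bounds for estimating set intersections from such sums.

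The closest lower bound we know is due to Garg, Kleinberg & Peng (2026). They study reading individual features linearly from a sum of $b$ out of $N$ features, which corresponds to pooling one side. They show that the worst-case dimension is quadratic in $b$ up to logarithmic factors, using a rank bound for perturbed identity matrices (Alon, 2009). We also use a rank bound of this kind. With both sides pooled we obtain a cubic law, with no logarithmic gap and with the full dependence on $\delta$.

The term $b^2\ln(1/\delta)$ resembles the Johnson–Lindenstrauss lower bounds at distortion $1/b$ (Kane et al., 2011; Jayram & Woodruff, 2013). Those bounds require accurate estimates on general vectors, whereas we ask for one threshold decision on sets of size $b$. A communication argument alone cannot give our bound, because a whole block can be sent in $O(b\log N)$ bits.

### 2.2 Random Signs and Sampling

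Random tokens are always drawn uniformly **without replacement**. Let $\sigma_i$ be independent uniform signs, and let $a_i$ be real numbers.

- **(F1)** By the Paley–Zygmund inequality, $\Pr\big[(\sum\sigma_ia_i)^2\ge\frac12\sum a_i^2\big]\ge\frac1{12}$.
- **(F2)** If $r$ of the $a_i$ satisfy $|a_i|\ge1$, then $\sum\sigma_ia_i$ lies in a given open interval of length $2$ with probability at most $r^{-1/2}$ (Erdős, 1945).
- **(F3)** Consider a $[0,1]$-valued function of $r$ random tokens from a pool of size $M$. Deleting $e$ tokens from the pool lowers its mean by at most $re/M$.
- **(F4)** A $[0,1]$-valued random variable with mean at least $2a$ is at least $a$ with probability at least $a$.

## 3. Matching View of Block Selection

Each position carries a query token, which it looks for, and a key token, which it offers. Tokens come from $[N]=\{1,\dots,N\}$. An *embedding* of dimension $d\ge1$ for blocks of size $b$ consists of arbitrary maps $q_i,k_j:[N]\to\mathbb R^d$, for $i,j\in[b]$. It is *shared* if $q_i=q$ and $k_j=k$ for all positions.

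For a query block $x\in[N]^b$ and a key block $y\in[N]^b$, put
$$U(x)=\sum_i q_i(x_i),\qquad W(y)=\sum_j k_j(y_j),\qquad F(x,y)=\langle U(x),W(y)\rangle .$$
Since $F=b^2\ln\mu$, the *pooled score* $F$ ranks blocks exactly as $\mu$ does. General embeddings cover rotary position encodings and learned pooling weights.

Draw $2b+1$ random tokens $x_1,\dots,x_b,y_1,\dots,y_b,t$, and independently a uniform $(i,j)\in[b]^2$. We call $(x,y)$ an *unmatched pair*. Replacing both $x_i$ and $y_j$ by $t$ gives a *matched pair* $(x^+,y^+)$. The embedding *has error $\delta$* if some threshold $\theta$ satisfies
$$\Pr[F(x,y)>\theta]\le\delta,\qquad \Pr[F(x^+,y^+)\le\theta]\le\delta .$$
Let $d^*_{\rm pos}(b,N,\delta)$ be the least dimension of an embedding with error $\delta$. Let $d^*(b,N,\delta)$ be the least dimension of a shared one. We set $\ln(1/0)=\infty$.

**Why matching?** Full attention solves this task with $d=2$. If the tokens are distinct points on a circle centered at the origin, the match has the unique largest logit. Any further need for dimension is therefore caused by pooling.

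**Theorem 3.1.** *Let $b\ge4$, $N\ge b^2$ and $0\le\delta\le1/4$. Then*
$$c\min\{N,\ b^2\ln\tfrac1\delta,\ b^3\}\ \le\ d^*_{\rm pos}\ \le\ d^*\ \le\ C\min\{N,\ b^2\ln\tfrac1\delta,\ b^3\ln N\}.$$
*If also $N\le e^b$, then*
$$d^*\ \ge\ c\min\{N,\ b^2\ln\tfrac1\delta,\ b^3\ln N\}.$$

The upper bound is attained by one-hot vectors or by random sign vectors. So for $N\le e^b$, training a shared embedding gains at most a constant factor over these two choices. The same holds for position-dependent embeddings whenever $\delta\ge e^{-b}$ or $N\le b^3$.

At $\delta=0$, the theorem gives a jump in the budget of the two-resolution scheme.

**Corollary 3.2.** *Let $b\ge4$, $2b^2\le N\le e^b$ and $n=rb$. Consider inputs in which no token repeats within a query block or a key block, and exactly one query–key pair matches.*

1. *Some shared embedding with $d\le C\min\{N,b^3\ln N\}$ ranks the matched block strictly first on every such input.*
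2. *For every shared embedding with $d<c\min\{N,b^3\ln N\}$, there is such an input on which $(r-1)^2$ of the other blocks score at least as high as the matched block.*

**Remark 3.3.** We assume no bound on norms, margins or precision. This is the main difficulty. A score with a large variance can still have a small error, because rare inputs may carry all the variance. Our argument therefore uses truncated second moments.

## 4. Limits of Mean Pooling

We compare the signal from a match with the noise from the other tokens. The signal is
$$\Delta=\Delta_{ij}(t,t',t'')=\langle q_i(t)-q_i(t'),\ k_j(t)-k_j(t'')\rangle,$$
for a uniform $(i,j)$ and random tokens $t,t',t''$. The noise is
$$\Gamma=\langle U(x)-U(x'),\ W(y)-W(y')\rangle,$$
for blocks $x,x',y,y'$ made of $4b$ random tokens. Taking differences removes all terms that depend on one side only.

### 4.1 What does a small error say about the score?

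By definition, unmatched scores rarely exceed $\theta$. They also rarely fall far below $\theta$, since one match must lift them over it.

**Lemma 4.1.** *Let $b\ge32$ and $N\ge b^2$, and suppose an embedding has error $\delta\le1/20$. Then there is an embedding of the same dimension, with block size $b-1$ and $N-2$ tokens, such that:*

1. *$\Pr[|\Delta|\ge1]\ge1/16$;*
2. *its unmatched score lies in a fixed half-open interval of length $2$ with probability at least $1-12\delta$.*

*The new embedding is shared if the original one is.*

### 4.2 Can an embedding avoid cross talk?

Fix one key map $k$. For random query blocks $x,x'$ and two further random tokens $t,t'$, define $G\in\mathbb R^b$ and $w$ by
$$G_i=\langle q_i(x_i)-q_i(x_i'),\ k(t)-k(t')\rangle,\qquad w(x,x')=\mathbb E_{t,t'}\min\{1,\|G\|^2\}.\tag{2}$$
Thus $w$ measures how strongly the queries respond to keys that they do not match.

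**Lemma 4.2.** *Let $p>0$. Suppose that $\Pr[|\Delta|\ge1]\ge p$ with the key map $k$, and that $b\le d\le pN/15$. Then*
$$\Pr\Big[w(x,x')\ge \frac{p^2b}{40d}\Big]\ge\frac p8 .$$

The lemma says that a key position with signal receives noise of truncated variance $\Omega(b/d)$, for a constant fraction of the query blocks.

### 4.3 Can the cross talk cancel?

For a real function $f$ on a pool of tokens, let $v(f)=\mathbb E\min\{1,(f(t)-f(t'))^2\}$. The next lemma turns truncated variance into a lower bound on a tail probability.

**Lemma 4.3.** *Let $f_1,\dots,f_a$ be real functions on a pool of $M$ tokens. Suppose that at least $a'$ of them have $v(f_j)\ge\nu$, where $\nu\ge8a/M$. Let $\kappa$ be an integer with $16\le\kappa\le a'$ and $\kappa a'\nu\ge1000$. Then, for $2a$ random tokens $y_j,y_j'$,*
$$\Pr\Big[\sum_{j=1}^a\big(f_j(y_j)-f_j(y_j')\big)\ge1\Big]\ge e^{-3\kappa}.$$

Combining the last two lemmas gives our central estimate.

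**Proposition 4.4.** *There is an absolute $c_0\in(0,1)$ with the following property. Let $0<p\le1$ and $c_p=c_0p^6$. If $\Pr[|\Delta|\ge1]\ge p$ and $b\le d\le c_p\min\{N,b^3\}$, then*
$$\Pr[|\Gamma|\ge4]\ \ge\ c_p\exp\Big(-\frac{d}{c_pb^2}\Big).$$

The noise $\Gamma$ is an alternating sum of four unmatched scores, so Lemma 4.1 bounds the same probability by $48\delta$. For small $\delta$, this gives the first lower bound in Theorem 3.1. The extra logarithm for shared embeddings comes from applying Lemma 4.3 on the query side, at scale $1/b$.

### 4.4 What happens below dimension $b^2$?

An unreliable score might still be useful for discarding some blocks. The next result rules this out when $d=o(b^2)$.

**Theorem 4.5.** *There is an absolute $\alpha>0$ such that, for $b\ge4$, $N\ge b^2$, every embedding of dimension $d$ and every $\theta$,*
$$\Pr\big[\text{exactly one of }F(x,y),\,F(x^+,y^+)\text{ exceeds }\theta\big]\ \le\ 2\,(d/b^2)^{\alpha}.$$

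In particular, every threshold accepts matched and unmatched pairs at nearly the same rate.

### 4.5 Can more resolutions reduce the cost?

We now consider a whole sequence. Draw $n$ query tokens and $n$ key tokens at random. Then write one further random token at a uniform query position and at an independent uniform key position. Each row of $Q$ is an arbitrary fixed function of its position and its query token, and likewise for $K$. MRA refinement *finds the match* if it scores the matching entry at resolution $1$.

**Theorem 4.6.** *Let $N\ge2n+s_0^2$. For any dimension, embeddings, resolutions and budgets, if MRA refinement finds the match with probability $\rho$, then its cost (1) satisfies*
$$T\ge c\,\rho^{C}n^2 .$$

A resolution with $s^2\gg d$ is cheap but uninformative, by Theorem 4.5. At a resolution with $s^2=O(d)$, scoring a constant fraction of the matrix already costs $\Omega(n^2)$. Full attention with $d=2$ has cost $2n^2$, so the bound is tight for fixed $\rho$. For the linear-time setting $\{\sqrt n,1\}$ of Zeng et al. (2022), with $N\ge3n$ and fixed $\rho$, it forces $d\,m_1=\Omega(n)$.

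**Remark 4.7.** The theorem is consistent with the error bounds of Zeng et al. (2022), which assume locality. It shows that learned token embeddings and extra resolutions cannot replace that assumption. It does not cover input-dependent reordering, nonlinear block summaries, or embeddings that already mix several tokens. It also does not cover faster ways to evaluate the scores, such as sparse arithmetic or the fast matrix multiplication used by Valiant (2015).

## 5. Conclusion

Detecting one match from two pooled blocks requires a head dimension that is quadratic in the block size on random inputs. In the worst case the requirement is cubic, until it reaches the vocabulary size. On the matching task, the quadratic requirement cancels the saving from pooling at every resolution.

Our constants are not optimized, so the results describe scaling and make no numerical prediction for a block size such as $32$. The worst-case dimension is not determined up to constants for position-dependent embeddings or for $N>e^b$. In both cases our bounds differ by a factor of at most $O(\ln N)$.

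## A. Appendix

We prove the results of §4.1–4.4 first, then Theorem 3.1 and its corollary, and finally Theorem 4.6. Appending zero coordinates changes no score, so we may increase $d$ whenever it is convenient.

### A.1 Confining the Score

*Proof of Lemma 4.1.* Let $\delta_{ij}$ be the probability of missing a match placed at $(i,j)$. These numbers average to at most $\delta$.

Fix $(i,j)$, take an unmatched pair, and write $t=x_i$, $t'=y_j$. Let $F_{tt},F_{tt'},F_{t't},F_{t't'}$ be the scores with the indicated tokens at these two positions. By bilinearity,
$$F_{tt}+F_{t't'}-F_{tt'}-F_{t't}=H_{ij}(t,t'):=\langle q_i(t)-q_i(t'),\,k_j(t)-k_j(t')\rangle .$$
The scores $F_{tt'},F_{t't}$ have the unmatched law. The scores $F_{tt},F_{t't'}$ have the law of a match at $(i,j)$. So, except with probability $2\delta+2\delta_{ij}$, the former two are at most $\theta$ and the latter two exceed $\theta$. In that case
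$$0\le\theta-F(x,y)<H_{ij}(x_i,y_j).\tag{3}$$

Let $h_{ij}$ be a median of $H_{ij}$, and let $h$ be a median of the $b^2$ numbers $h_{ij}$. Some $(i,j)$ has both $h_{ij}\le h$ and $\delta_{ij}\le2\delta$. For this pair, $H_{ij}\le h$ with probability at least $1/2$, while (3) fails with probability at most $6\delta$. Hence we can fix values of $x_i,y_j$ with $H_{ij}\le h$ such that (3) fails with conditional probability at most $12\delta<1$. It follows that $h>0$. It also follows that, conditionally, $F\in(\theta-h,\theta]$ except with probability $12\delta$.

Delete these two positions and these two tokens. Add $q_i(x_i)/(b-1)$ to every remaining query map, and $k_j(y_j)/(b-1)$ to every remaining key map. The new unmatched score has the conditional law above, and a shared embedding stays shared.

Before the deletion, $\Pr[H\ge h]\ge1/4$ for uniform positions and random tokens. The deletion removes outcomes of probability at most $2/b+4/N\le1/8$, so afterwards $\Pr[H\ge h]\ge1/8$. For any third token $t''$,
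$$H_{ij}(t,t')=\Delta_{ij}(t,t',t'')+\Delta_{ij}(t',t,t'').$$
Therefore $\Pr[\Delta\ge h/2]\ge1/16$. Multiplying the query maps by $2/h$ completes the proof. ∎

### A.2 Cross Talk

*Proof of Lemma 4.2.* Put $\omega=p^2b/(40d)$, and suppose that $\Pr[w\ge\omega]<p/8$. Then $\mathbb Ew\le p/8+\omega$.

Let $r=\lceil4d/(pb)\rceil\le5d/(pb)$. For each index $l=(g,i)\in[r]\times[b]$, draw three tokens $t_l,t_l',t_l''$, with all $3rb\le N$ tokens distinct. The matrix
$$B_{lm}=\langle q_i(t_l)-q_i(t_l'),\ k(t_m)-k(t_m'')\rangle,\qquad l=(g,i),$$
has rank at most $d$. A uniformly chosen diagonal entry has the law of $\Delta$.

Call a group $g$ *light* if the query blocks $(t_{g,i})_i$ and $(t'_{g,i})_i$ have $w<\omega$. For each column $m$, define
$$\gamma_m=\sum_{g\text{ light}}\min\Big\{1,\sum_{l\text{ in group }g,\ l\ne m}B_{lm}^2\Big\}.$$
A group not containing $m$ contributes at most $\omega$ in expectation, by the definition of $w$. For the group containing $m$, we ignore lightness. Its $b-1$ entries have the joint law of $b-1$ coordinates of $G$, so it contributes at most $\mathbb Ew$. Thus $\mathbb E\gamma_m\le p/8+r\omega\le p/4$.

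Let $S$ consist of the indices $m$ that lie in a light group and satisfy $|B_{mm}|\ge1$ and $\gamma_m<1$. For $m\in S$, no term of $\gamma_m$ is truncated. Divide each column of the $S\times S$ submatrix by its diagonal entry. The result is $I+E$ with $\|E\|_F^2\le\sum_{m\in S}\gamma_m$. Since $E$ acts as $-I$ on the kernel of $I+E$, this kernel has dimension at most $\|E\|_F^2$. Hence
$$d\ \ge\ \sum_{m\in S}(1-\gamma_m)\ \ge\ \sum_{\text{all }m}\Big(\mathbf 1[|B_{mm}|\ge1]-\mathbf 1[\text{the group of $m$ is not light}]-\gamma_m\Big),$$
where the second inequality holds because the terms with $m\notin S$ are nonpositive. Taking expectations gives $d\ge rb\,(p-p/8-p/4)\ge5d/2$, a contradiction. ∎

*Proof of Lemma 4.3.* Split $[a]$ into $\kappa$ groups, each containing at least $a'/(2\kappa)$ indices with $v(f_j)\ge\nu$. Draw the pairs $(y_j,y_j')$ one at a time, group by group. Write $\xi_j=f_j(y_j)-f_j(y_j')$, and let $\eta_g$ be the sum of the $\xi_j$ in group $g$.

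If $v(f_j)\ge\nu$, then by (F3) the mean of $\min\{1,\xi_j^2\}$ given all earlier draws is at least $\nu-4a/M\ge\nu/2$. Also $\min\{1,\sum z_j\}\ge1-\prod(1-z_j)$ for $z_j\in[0,1]$. So, given all earlier groups,
$$\mathbb E\min\Big\{1,\sum_{j\text{ in group }g}\xi_j^2\Big\}\ \ge\ 1-e^{-\nu a'/(4\kappa)}\ \ge\ 1-e^{-250/\kappa^2}\ \ge\ \frac{125}{\kappa^2}.$$
Swapping $y_j$ with $y_j'$ negates $\xi_j$ and preserves the law. By (F1), the conditional mean of $\min\{1,\eta_g^2\}$ is therefore at least $125/(24\kappa^2)>3/\kappa^2$.

Consequently there is a $z_g\in[1/\kappa,1]$, depending on the earlier groups, with
$$\Pr\big[|\eta_g|\ge z_g\mid\text{earlier groups}\big]\ge e^{-\kappa z_g}.\tag{4}$$
Otherwise that conditional mean would be at most $\kappa^{-2}+\int_0^\infty2ze^{-\kappa z}\,dz=3/\kappa^2$.

Suppose the first $g$ events in (4) have occurred, and that $z=z_1+\dots+z_g<2$. We claim that $\sum_{g'=1}^\kappa|\eta_{g'}|\ge1$ with conditional probability at least $e^{-\kappa(2-z)}$. We use backward induction on $g$. If $z\ge1$, the event is certain, and this covers $g=\kappa$. If $z<1$, then $z+z_{g+1}<2$. So (4) and the induction hypothesis give probability at least $e^{-\kappa z_{g+1}}e^{-\kappa(2-z-z_{g+1})}$, as claimed.

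At $g=0$ we obtain $\Pr[\sum|\eta_g|\ge1]\ge e^{-2\kappa}$. Swapping all pairs in one group negates only that $\eta_g$. Hence, given their absolute values, all $\eta_g$ are nonnegative with probability at least $2^{-\kappa}$. The product of the two bounds exceeds $e^{-3\kappa}$. ∎

*Proof of Proposition 4.4.* By (F4), at least $pb/2$ key positions $j$ have $\Pr[|\Delta|\ge1\mid j]\ge p/2$. Fix such a $j$, and define $G$ and $w$ using $k_j$. Lemma 4.2 gives $w\ge p^2b/(160d)$ with probability at least $p/16$.

On the $M=N-2b$ tokens outside $x,x'$, let
$$f_j(t)=\tfrac14\langle U(x)-U(x'),k_j(t)\rangle .$$
Swap each $x_i$ with $x_i'$ independently with probability $1/2$. This preserves the law, the pool, $\|G\|$ and $w$. By (F1), each fixed $(t,t')$ then satisfies $(f_j(t)-f_j(t'))^2\ge\|G\|^2/32$ with probability at least $1/12$. Weight the pairs $(t,t')$ by $\min\{1,\|G\|^2\}$ and apply (F4). With probability at least $1/24$, we get $v(f_j)\ge w/768$.

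Put $u=2^{-17}p^2$ and $\nu=ub/d$. The expected fraction of positions with $v(f_j)\ge\nu$ is at least $\frac p2\cdot\frac p{16}\cdot\frac1{24}\ge2u$. By (F4), with probability at least $u$ over $(x,x')$, there are at least $ub$ such positions.

For these $(x,x')$, apply Lemma 4.3 with
$$a=b,\qquad a'=\lceil ub\rceil,\qquad\kappa=16+\lceil1000d/(u^2b^2)\rceil .$$
For small $c_0$, the assumption $b\le d\le c_pN$ gives $\nu\ge8b/M$. The assumption $b\le d\le c_pb^3$ gives $b\ge c_p^{-1/2}$, and then $\kappa\le ub$. The sum in Lemma 4.3 is $\Gamma/4$. Therefore
$$\Pr[\Gamma\ge4]\ge u\,e^{-51}\exp\big(-3000d/(u^2b^2)\big),$$
which implies the claim for small $c_0$. ∎

### A.3 Scores Below Dimension $b^2$

Write $Z=\theta-F$. The next lemma adapts the idea behind the noise stability of weighted majority (Peres, 2004).

**Lemma A.1.** *Let $N\ge4b$, and fix $\kappa$ disjoint sets of query positions. In a random unmatched pair, replace the tokens in one uniformly chosen set by fresh random tokens, turning $Z$ into $Z'$. Then*
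$$\Pr\big[|Z'-Z|>|Z|/4\big]\le18/\sqrt\kappa .$$
*The same holds for key positions.*

*Proof.* Draw two candidate tuples for each set, and let a random sign choose between them. Given all the tokens, $Z=z_0+\sum_g\sigma_ga_g$ for some real numbers $z_0,a_g$. Replacing set $g$ flips $\sigma_g$, so the event in question is $|Z|<8|a_g|$. It is empty if $a_g=0$. Otherwise, let $|a_g|$ be the $r$-th largest of the absolute values. Nine open intervals of length $2$ cover $(-8,8)$, so (F2) bounds the probability by $9/\sqrt r$. Now average over $r\in[\kappa]$. ∎

*Proof of Theorem 4.5.* It suffices to find an absolute $A$ such that, for $0<\eta\le1$, the probability is at most $\eta$ whenever $d\le(\eta/2)^Ab^2$. The theorem then holds with $\alpha=1/A$. By increasing $\theta$ slightly, we may assume that no score equals $\theta$.

**Reduction to the unmatched score.** Write $Z=Z(x,y)$. By bilinearity,
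$$Z(x^+,y^+)=Z+[Z(x^+,y)-Z]+[Z(x,y^+)-Z]-\Delta_{ij}(t,x_i,y_j).$$
Apply Lemma A.1 with singleton sets. Both brackets have absolute value at most $|Z|/4$, except with probability $36/\sqrt b$. In that case, a change of sign forces $|Z|<2|\Delta|$.

Let $p=\eta/4$, and choose $h\ge0$ with $\Pr[|\Delta|>h]\le p\le\Pr[|\Delta|\ge h]$. The probability in the theorem is at most
$$36/\sqrt b+p+\Pr[|Z|<2h].\tag{5}$$
The last term vanishes if $h=0$. Otherwise, rescale so that $h=1$.

**Many sub-blocks have large noise.** Let $\kappa\ge2$ be an integer, chosen below, and let $b_1=\lfloor b/\kappa\rfloor$. Choose disjoint sets $I_1,\dots,I_\kappa$ of query positions and disjoint sets $J_1,\dots,J_\kappa$ of key positions, all of size $b_1$. Let $p_g=\Pr[|\Delta|\ge1\mid(i,j)\in I_g\times J_g]$. A uniformly random choice of the sets has $\mathbb Ep_g\ge p$, so we can fix a choice for which the $p_g$ average to at least $p$. By (F4), at least $p\kappa/2$ groups then have $p_g\ge p/2$.

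Draw fresh blocks $x',y'$. Let $\Gamma_g$ be the noise $\Gamma$ computed from the positions in $I_g$ and $J_g$ only. Reveal the tokens group by group. At any stage at most $4b$ tokens have been used. By (F3), this lowers $p_g$ by at most $12b/N\le12/b$. Put $c'=c_{p/4}$, and assume that
$$b\ge48/p,\qquad b_1\ge1/c',\qquad d\le c'b_1^2.\tag{6}$$
At least $N/2\ge b_1^2$ tokens remain at every stage. For each group with $p_g\ge p/2$, Proposition 4.4 thus applies with parameter $p/4$, block size $b_1$ and dimension $\lfloor c'b_1^2\rfloor$. It gives $|\Gamma_g|\ge4$ with conditional probability at least $\beta=c'/e$.

The number of groups with $|\Gamma_g|\ge4$ therefore dominates a binomial variable of mean at least $p\beta\kappa/2$. By Chebyshev's inequality, this number is at least $p\beta\kappa/4$, except with probability $8/(p\beta\kappa)$.

**Few sub-blocks have noise above $|Z|$.** Let $g$ be uniform. Let $x^g$ be $x$ with the tokens of $x'$ on $I_g$, and define $y^g$ likewise. Then
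$$\Gamma_g=[Z(x,y^g)-Z]-[Z(x^g,y^g)-Z(x^g,y)].$$
Given $g$, the triple $(x^g,y,y^g)$ has the same law as $(x,y,y^g)$. So Lemma A.1 applies to both brackets, and also to $Z(x^g,y)-Z$. Except with probability $54/\sqrt\kappa$, we obtain
$$|\Gamma_g|\le\tfrac14|Z|+\tfrac14\cdot\tfrac54|Z|\le|Z|.$$
If $|Z|<2$, every group with $|\Gamma_g|\ge4$ violates this inequality. Markov's inequality gives
$$\Pr[|Z|<2]\le\frac8{p\beta\kappa}+\frac{216}{p\beta\sqrt\kappa}.$$

Take $\kappa=\lceil(224/(p^2\beta))^2\rceil$, so that the right side is at most $p$. The quantities $\kappa$, $1/c'$ and $1/p$ are bounded by fixed powers of $2/\eta$. Hence, for a large absolute $A$, the inequalities $1\le d\le(\eta/2)^Ab^2$ imply both (6) and $36/\sqrt b\le p$. Then (5) is at most $3p<\eta$. ∎

### A.4 The Optimal Dimension

*Proof of Theorem 3.1.* **Upper bound.** One-hot vectors have zero error in dimension $N$. For the other two terms, let $q(t)=k(t)$ be uniform in $\{\pm d^{-1/2}\}^d$, independently for each token $t$.

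Fix a pair of blocks with $m\in\{0,1\}$ matches. Then $F-m$ is the average of $d$ independent centered variables. Each is a product of two sums of $b$ signs, minus its mean, and so has subexponential norm $O(b)$. Bernstein's inequality (Vershynin, 2018, §2.7–2.8) gives
$$\Pr[|F-m|\ge1/2]\le2e^{-cd/b^2}.$$
So some embedding has both errors at most $4e^{-cd/b^2}$ at $\theta=1/2$. This is at most $\delta$ once $d\ge Cb^2\ln(1/\delta)$. A nonzero error is at least $N^{-2b}$, so the errors vanish once $d\ge Cb^3\ln N$.

**Lower bound for all embeddings.** Both minima in the lower bounds lie between $b^2$ and $b^4$. By decreasing $c$, we may therefore assume that $b$ is large. It then suffices to prove the bounds for $\max\{d,b\}$, so we assume $d\ge b$.

Let $\delta_0$ be a small absolute constant. If $\delta_0<\delta\le1/4$, Theorem 4.5 gives $1/2\le2(d/b^2)^\alpha$. Hence $d\ge cb^2$, which suffices in this range.

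If $\delta\le\delta_0$, pass to the embedding of Lemma 4.1. We have
$$\Gamma=F(x,y)-F(x,y')-F(x',y)+F(x',y'),$$
and $|\Gamma|<4$ whenever all four scores lie in the half-open interval. So either $d\ge c\min\{N,b^3\}$, or Proposition 4.4 with $p=1/16$ gives $48\delta\ge ce^{-Cd/b^2}$. For small $\delta_0$, the second alternative implies $d\ge cb^2\ln(1/\delta)$.

**Lower bound for shared embeddings.** Put
$$\lambda=\min\{b^{-1}\ln(1/\delta),\ \tfrac12\ln N\}\le b/2 .$$
We must show that $d\ge c\min\{N,\lambda b^3\}$. The previous bound covers $\lambda\le144$, so let $\lambda>144$. Note that $\delta\le e^{-\lambda b}$ and $b/N\le N^{-1/2}\le e^{-\lambda}$.

Pass to the shared embedding of Lemma 4.1, with block size $b'=b-1$. We will bound $\mathbb Ew=\mathbb E\min\{1,\|G\|^2\}$ from above, splitting at $\tau=6/b'$.

*Values above $\tau$.* Let $\xi=\langle U(x),k(t)-k(t')\rangle$, with $t,t'$ drawn from the $M\ge N/2$ tokens outside $x$. For an integer $1\le r\le b'$, put $\pi(x)=\Pr[\xi\ge2/r\mid x]$. We count as in the argument of Kővári, Sós & Turán (1954).

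Given $x$, draw the pairs $(y_j,y_j')$ in order. By (F3), the first $r$ pairs all have $\xi\ge2/r$ with probability at least $(\pi(x)-4r/M)_+^r$. Given these pairs, the remaining pairs have a symmetric sum. So, with at least half that probability, $F(x,y)-F(x,y')\ge2$. This event has probability at most $24\delta$, by Lemma 4.1. Jensen's inequality now gives
$$\Pr[|\xi|\ge2/r]=2\,\mathbb E\pi\le96\,\delta^{1/r}+8r/M .$$
For $2/b'\le z\le1$, take $r=\lceil2/z\rceil\le3/z$ to obtain
$$\Pr[|\xi|\ge z]\le C\big(e^{-\lambda bz/3}+1/(zN)\big).$$

The sum $Y=\sum_iG_i$ is a difference of two variables with the law of $\xi$. Swapping $x_i$ with $x_i'$ at random and using (F1), we get $\Pr[\|G\|\ge z]\le12\Pr[|Y|\ge z/\sqrt2]$. Thus, for $\tau\le z\le1$,
$$\max\{\Pr[|Y|\ge z],\ \Pr[\|G\|\ge z]\}\ \le\ 24\Pr[|\xi|\ge z/3]\ \le\ C\big(e^{-\lambda bz/9}+1/(zN)\big).\tag{7}$$
Integrating,
$$\int_\tau^12z\Pr[\|G\|\ge z]\,dz\le\frac C{\lambda^2b^2}+\frac CN.\tag{8}$$

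*Values below $\tau$.* By (7), $\Pr[|Y|\ge\tau]\le Ce^{-2\lambda/3}$. Call $(t,t')$ *typical* if $\Pr[|Y|\ge\tau\mid t,t']<e^{-\lambda/3}$. By Markov's inequality, a pair fails to be typical with probability at most $Ce^{-\lambda/3}$.

Fix a typical pair. On the other $N-4$ tokens, define $f(\cdot)=\langle q(\cdot),k(t)-k(t')\rangle/\tau$. Then $Y/\tau=\sum_i(f(x_i)-f(x_i'))$. Consider Lemma 4.3 with all functions equal to $f$, with $a=a'=b'$, and with $\kappa=\lfloor\lambda/9\rfloor\in[16,b']$. Its conclusion contradicts typicality, so its hypotheses fail for $\nu=v(f)$. That is,
$$v(f)<\max\Big\{\frac{1000}{\kappa b'},\ \frac{8b'}{N-4}\Big\}.$$
Since $\min\{\tau^2,\|G\|^2\}\le\sum_i\min\{\tau^2,G_i^2\}$, the conditional mean of the left side is at most $\tau^2b'v(f)$. For pairs that are not typical, it is at most $\tau^2$. Therefore
$$\mathbb E\min\{\tau^2,\|G\|^2\}\le\frac C{\lambda b^2}+\frac CN.\tag{9}$$

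*Conclusion.* Adding (8) and (9) gives $\mathbb Ew\le C/(\lambda b^2)+C/N$. Unless $d\ge cN$, Lemma 4.2 gives $\mathbb Ew\ge cb/d$. In either case, $d\ge c\min\{N,\lambda b^3\}$. ∎

*Proof of Corollary 3.2.* For part 1, use a shared embedding with zero error.

For part 2, take two disjoint sets of $\lfloor N/2\rfloor$ tokens. Within set $g\in\{1,2\}$, let $\mathrm{lo}_g$ be the least matched score and $\mathrm{hi}_g$ the greatest unmatched score. By Theorem 3.1, neither set admits zero error, so $\mathrm{lo}_g\le\mathrm{hi}_g$. Hence $\mathrm{lo}_1\le\mathrm{hi}_2$ or $\mathrm{lo}_2\le\mathrm{hi}_1$. This gives a matched pair, and an unmatched pair on disjoint tokens that scores at least as high. Concatenate one copy of the matched pair with $r-1$ copies of the unmatched pair. ∎

### A.5 The Cost of Refinement

*Proof of Theorem 4.6.* We run the algorithm twice, before and after the match is written. Primes refer to the second run. Level $\ell$ has $M_\ell=(n/s_\ell)^2$ blocks, and the *area* of a set of these blocks is its size divided by $M_\ell$. Let $\mathcal C_\ell$ and $\mathcal C_\ell'$ be the sets of scored blocks, which have equal sizes. Let $B_\ell$ be the block that contains the position of the match. It is uniform and independent of the first run.

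Let $\Lambda$ be at least a large absolute constant, and let $\ell^*$ be the first level with $s_\ell^2\le\Lambda d$. Since $d\,|\mathcal C_{\ell^*}|\le T$,
$$\Pr[B_{\ell^*}\in\mathcal C_{\ell^*}]\le\Lambda T/n^2.\tag{10}$$

**Comparisons rarely change.** Fix $\ell<\ell^*$. Each run orders all $M_\ell$ blocks by their pooled scores, whether or not it evaluates them. Condition on $B_\ell$, on the query tokens outside its rows, and on the key tokens outside its columns. The remaining tokens $x,y$ follow the model of §3, with $b=s_\ell$ and a vocabulary of at least $s_\ell^2$ tokens.

The difference between the scores of any two given blocks has the form
$$\epsilon\,\langle U(x),W(y)\rangle+\phi(x)+\psi(y)+\text{constant},$$
where $\epsilon\in\{-1,0,1\}$ and $\phi,\psi$ are sums of functions of single positions. Since $\phi+\psi=\langle(\phi,1),(1,\psi)\rangle$, this is a constant plus a pooled score of dimension $d+2\le3d$. With the fixed tie-breaking order, the comparison is a threshold test on that score. By Theorem 4.5, the two runs order the two blocks differently with probability at most
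$$\eta_\ell=2(3d/s_\ell^2)^\alpha\le1 .$$

Let $\iota_\ell$ be the fraction of the $M_\ell^2$ ordered pairs on which the runs disagree. Let $o_\ell$ be the fraction of blocks whose order relative to $B_\ell$ differs between the runs. Both have mean at most $\eta_\ell$.

**The scored sets stay close.** Let $e_\ell$ be the area of $\mathcal C_\ell\triangle\mathcal C_\ell'$, so $e_0=0$. Under a fixed order, exchanging one candidate exchanges at most one selected block. For fixed candidates, if a change of order exchanges $a$ selected blocks, then it reverses at least $a^2$ pairs. Hence $e_{\ell+1}\le e_\ell+2\sqrt{\iota_\ell}$.

Block sizes at least halve from one level to the next, so $\eta_{\ell-1}\le4^{-\alpha}\eta_\ell$. Jensen's inequality and a geometric sum give $\mathbb Ee_\ell\le C\sqrt{\eta_\ell}$.

**The match is rarely favored.** Suppose that $B_\ell\in\mathcal C_\ell\cap\mathcal C_\ell'$, and that only the second run selects it. Let $R$ and $R'$ count the scored blocks that beat $B_\ell$ in the two runs. Then
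$$R'<m_{\ell+1}\le R,\qquad R-R'\le(e_\ell+o_\ell)M_\ell .$$
Let $\zeta>0$. If $e_\ell+o_\ell\le\zeta$, then $m_{\ell+1}\le R\le m_{\ell+1}-1+\zeta M_\ell$. At most $\zeta M_\ell$ blocks of $\mathcal C_\ell$ have such a rank, and the first run determines them. So $B_\ell$ is one of them with probability at most $\zeta$.

By Markov's inequality, the event we supposed has probability at most $\zeta+C\sqrt{\eta_\ell}/\zeta$. With $\zeta=\eta_\ell^{1/4}$, this is at most $C\eta_\ell^{1/4}$.

If the second run finds the match, then $B_{\ell^*}\in\mathcal C'_{\ell^*}$. In that case, either $B_{\ell^*}\in\mathcal C_{\ell^*}$, or the event above occurs at some level $\ell<\ell^*$. Summing the geometric series and using (10), we obtain
$$\rho\le\Lambda T/n^2+C\Lambda^{-\alpha/4}.$$
For $\rho>0$, take $\Lambda=(C'/\rho)^{4/\alpha}$ with a large absolute $C'$. The last term is then at most $\rho/2$, and so $T\ge\rho n^2/(2\Lambda)\ge c\,\rho^{1+4/\alpha}n^2$. ∎
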